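\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\def\N{{\mathbb N}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\cS{{\cal S}}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}

\begin{document}

\title{Distribution-Free Guarantees for Round-Robin Scheduling\\ in Computer Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the scheduling algorithm of Bonald and Comte, in which pooled servers process compatible jobs in FCFS order and each job returns to the end of the queue after a quantum of work. Arrivals are Poisson, and the quanta may be exponential or constant. Fix a cluster and traffic intensities strictly within its capacity. We prove that the queue is stable for every mean quantum $\theta$ and all job size distributions with finite means. A class with mean job size $\sigma$ has mean delay at most $K(\sigma+\theta)$, where $K$ depends neither on $\theta$ nor on these distributions. With exponential quanta, the mean delays approach those of balanced fairness as the number of interruptions per job grows, with a relative error that vanishes uniformly over all job size distributions.
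\end{abstract}

\section{Introduction}
\label{sec:intro}

The operator of a computer cluster usually knows how much work arrives per second, but not how this work is divided into jobs. Balanced fairness \cite{BP03} makes the second piece of information unnecessary: the stationary distribution of the number of jobs depends only on the traffic intensities. It is an idealized allocation, however, in which each server splits its capacity among many jobs. Bonald and Comte \cite{BC17} proposed to implement it by a form of round-robin. Each server works on the first compatible job of a common queue, and random timers send the jobs in service back to the end of this queue.

For exponential job sizes with a common mean, they used the theory of order-independent queues \cite{K11} to show that this algorithm has the stability region and the stationary distribution of balanced fairness. In that case the interruptions are not needed. For other distributions, which are the reason for the algorithm, they suggested that it remains stable whenever possible, and observed by simulation that interruptions make it approximately insensitive. Later work relies on this observation \cite{BCM17,C18}, while the exact analysis of sequential queues with compatibilities assumes exponential sizes \cite{GR20,CDG26}.

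The single-server round-robin queue is classical \cite{SNO71}, and its sensitivity was studied by Gupta \cite{G08}. With several servers, one job can overtake another, and a server can be idle while work is waiting elsewhere. The system then resembles an FCFS network with re-entrant jobs whose mean service times change from one visit to the next. Such networks can be unstable below capacity \cite{B94}. Fluid limits yield stability of proportional fairness for phase-type sizes \cite{M07}, and the fluid models of fair allocations are known to be stable for general sizes \cite{PTFA12}. But the standard passage from a fluid model to a bound on the mean queue length requires a second moment of the job size \cite{DM95}, so it cannot give a bound that is independent of the distribution.

Our first contribution is such a bound. For Poisson arrivals and any load below one, Theorem \ref{theo:bound} shows that the algorithm is stable as soon as the job sizes have finite means, however rare the interruptions. It also bounds every moment of the number of jobs, uniformly over the job size distributions with given means. The quanta can have any distribution with finite moments of all orders. This includes cutting the jobs into tasks of equal size, a variant raised in the conclusion of \cite{BC17}.

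Our second contribution concerns the exponential timers of the original algorithm. Theorem \ref{theo:ins} shows that, for a given cluster, given traffic intensities and a given accuracy, one mean number of interruptions per job achieves the performance of balanced fairness for \emph{all} job size distributions. This order of quantifiers is what insensitivity requires in practice, since the timers must be set without knowing the distribution. To our knowledge, neither result was known for general clusters. In both, the constants depend on the cluster and its traffic intensities, and they are not explicit.

The main idea is to count time in rounds of the queue. A job then contributes at most one quantum to the work present at the start of a round, whatever its size, and the number of jobs is dominated by that of an infinite-server queue. It remains to show that a round rarely lasts much longer than this work requires. For this we adapt the entropy method of Bramson \cite{B96}, in a form that needs no information on the remaining sizes of the jobs already present.

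Section \ref{sec:model} presents the model and the distribution-free bound, which is proved in Section \ref{sec:rounds}. Section \ref{sec:ins} compares the algorithm with balanced fairness, and Section \ref{sec:ccl} concludes. The entropy estimate is in the appendix.

\section{A multi-server queue with interruptions}
\label{sec:model}

There are $N$ job classes and $S$ servers. Server $s$ has capacity $C_s>0$, and $C=\sum_s C_s$. Class-$i$ jobs can be processed by a non-empty set $\cS_i$ of servers. They arrive as a Poisson process of rate $\lambda_i>0$, and their sizes are positive and i.i.d., with distribution $F_i$ and finite mean $\sigma_i$. All these variables are independent. The \emph{traffic intensity} of class $i$ is $a_i=\lambda_i\sigma_i$. The capacity available to a set $A$ of classes and the \emph{load} are
$$
\mu(A)=\sum_{s\in\bigcup_{i\in A}\cS_i}C_s,
\qquad
\rho=\max_{A\ne\emptyset}\frac{\sum_{i\in A}a_i}{\mu(A)}.
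$$
We write $x=(x_1,\ldots,x_N)$ for the numbers of jobs of each class, and $|x|=\sum_i x_i$.

\paragraph{Scheduling algorithm}

Jobs join the end of a single queue. Each server processes the first compatible job in the queue, and the capacities of the servers that process the same job add up. Each time a job joins the queue, it is given a quantum $\theta Q$. Here $\theta>0$ is a parameter and $Q$ is an independent copy of a positive random variable with mean $1$ and finite moments of all orders. A job that has received its quantum of work and is not complete releases its servers and joins the end of the queue again. Interruptions have no cost. Simultaneous re-entries are ordered by any fixed rule.

In \cite{BC17}, server $s$ interrupts its job at rate $C_s/\theta$. A job is then interrupted at rate $1/\theta$ per unit of work, which is the case of an exponential $Q$. A class-$i$ job is interrupted $\sigma_i/\theta$ times on average. The choice $Q=1$ gives constant quanta.

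\paragraph{Stability condition}

The queue is initially empty. We call it \emph{stable} if its busy period has a finite mean. It is then a regenerative process with exponential idle periods, so the distribution of $x$ at time $t$ converges to a stationary distribution $\pi$.

\begin{theo}
\label{theo:bound}
For every $\theta>0$ and all job size distributions with finite means, the queue is stable if and only if $\rho<1$. In that case, for each $q\ge1$,
\begin{equation}
\label{eq:bound}
\forall i=1,\ldots,N,\quad \sum_x \pi(x)\,x_i^q\le K\left(1+\frac{\theta}{\sigma_i}\right)^q,
\end{equation}
where $K$ depends only on $q$, the cluster, the traffic intensities and the distribution of $Q$.
\end{theo}

\begin{coro}
\label{coro:delay}
If $\rho<1$, the mean delay of class $i$ satisfies $\delta_i\le K(\sigma_i+\theta)$, where $K$ depends only on the cluster, the traffic intensities and the distribution of $Q$.
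\end{coro}

\begin{proof}
By Little's law, $\delta_i=(\sigma_i/a_i)\sum_x\pi(x)x_i$.
\end{proof}

Thus one interruption per job is enough to keep the mean delay within a fixed multiple of the mean job size. Without interruptions, the mean delay at a single server is infinite whenever the variance of the job size is.

The order $\sigma_i+\theta$ cannot be improved. Take one server of unit capacity and exponential quanta, and let almost all the work come from rare exponential jobs whose mean is much larger than $\theta$. An arrival finds such a job in service with probability close to $\rho$, and the rest of its turn has mean close to $\theta$. The supremum of the mean delay over the distributions with mean $\sigma$ is therefore at least $\sigma+\rho\theta$.

\section{Analysis by rounds}
\label{sec:rounds}

In a stable queue, work is processed at the rate at which it arrives. Hence $\sum_{i\in A}a_i\le(1-\pi(0))\mu(A)$ for all $A$, and $\rho<1$. We assume from now on that $\rho<1$.

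We also take $\theta=1$. This is a change of the units of work and time, which leaves the capacities and the traffic intensities unchanged. The letters $c$ and $K$ denote constants that may change from line to line. They depend only on the cluster, the traffic intensities, the distribution of $Q$ and the exponent $p$ or $q$ in use, unless a subscript indicates a further dependence.

We use the Burkholder--Rosenthal inequality \cite{B73,LLP80}. For $p\ge2$, a locally square-integrable martingale $Z$ started at $0$, in discrete or continuous time, satisfies
\begin{equation}
\label{eq:BR}
\E\sup|Z|^p\le c\left(\E\langle Z\rangle_\infty^{p/2}+\E\sum|\Delta Z|^p\right),
\end{equation}
where $\langle Z\rangle$ is its predictable quadratic variation and the sum is over its jumps.

\paragraph{Pieces}

Consider a job with size $y_1$ and quanta $Q_1,Q_2,\ldots$ Let $\xi_k=\min(y_k,Q_k)$ and $y_{k+1}=y_k-\xi_k$. If $y_k>0$, the $k$-th visit of the job to the queue is called a \emph{piece}, of rank $k$ and size $\xi_k$. Its \emph{mass} is its expected size given $y_k$, that is,
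$$
u_k=u(y_k),\qquad u(y)=\E\min(y,Q).
$$
Note that $u_k=0$ if there is no piece of rank $k$. The masses of a job decrease: $1\ge u_1\ge u_2\ge\cdots$. Since $\E u_k=\E\xi_k$, the quantities $a_{ik}=\lambda_i\E u_k$, computed for a class-$i$ job, satisfy
\begin{equation}
\label{eq:profile}
a_{i1}\ge a_{i2}\ge\cdots,\qquad \sum_{k\ge1}a_{ik}=a_i.
\end{equation}
Considering the cases $y\le1$ and $y>1$ separately, we also get, for $p\ge1$,
\begin{equation}
\label{eq:mom}
\E\min(y,Q)^p\le c\,u(y).
\end{equation}

\paragraph{Workloads}

We reveal the size of each piece when it enters the queue. The state lists the pieces present, in order, with their classes, masses and remaining work, and with the remaining sizes of their jobs. It is a Markov process.

The service of a piece is not affected by later pieces. Let $V_s(t)$ be the time needed after $t$ to complete all the pieces present at $t$ that are compatible with server $s$. This right-continuous process decreases at unit rate while it is positive. A class-$i$ piece of size $\xi$ that enters the queue obtains each server $s\in\cS_i$ after a time $V_s$, if it is not complete by then. Its sojourn time $d$ and the new workloads are thus given by
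\begin{equation}
\label{eq:fill}
\sum_{s\in\cS_i}C_s(d-V_s)^+=\xi,\qquad V_s\leftarrow\max(V_s,d)\quad\text{for } s\in\cS_i.
\end{equation}
This is water-filling; see for instance \cite{SS21}. We say that the piece \emph{puts} the work $C_s(d-V_s)^+$ on server $s$. The total remaining work of the pieces present is $W=\sum_sC_sV_s$.

\paragraph{Rounds}

Let $t_0=0$ and
$$
\ell_n=\max\Big(1,\max_sV_s(t_n)\Big),\qquad t_{n+1}=t_n+\ell_n.
$$
Round $n$ is the interval $(t_n,t_{n+1}]$. Every piece present at $t_n$ is completed during this round. Let $M_A(t)$ be the total mass of the pieces present at time $t$ whose class is in $A$, and define
$$
G_n=\max_{A\neq\emptyset}\frac{M_A(t_n)}{\mu(A)},\qquad
L_n=\max(\ell_n,G_n),\qquad
e_n=L_n-G_n.
$$
Thus $G_n$ is the time that an optimal assignment to the servers would need to process the mass present, and $e_n$ is the excess length of the round. A bad order of the queue can make $e_n$ comparable to $L_n$. The following estimate, proved in the appendix, shows that this cannot happen often.

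\begin{prop}
\label{prop:relax}
Let $p\ge2$. For any initial state and any job size distributions,
\begin{equation}
\label{eq:growth}
\E L_1^p\le cL_0^p,
\end{equation}
and, for each integer $T\ge2$,
\begin{equation}
\label{eq:relax}
\E\sum_{n=2}^{T+1}e_n^p\le c(\log T)^pL_0^p+K_T.
\end{equation}
\end{prop}

\paragraph{An infinite-server bound}

We return to the initially empty queue. For $p\ge2$, an integer $H\ge2$ and a random sequence $(Z_n)$, let
$$
\|Z\|=\left(\frac1H\sum_{n=0}^{H-1}\E|Z_n|^p\right)^{1/p}.
$$
By \eqref{eq:growth}, $\|L\|$ is finite. No constant below depends on $H$.

Give each job weights $1\ge g_1\ge g_2\ge\cdots\ge0$, defined as functions of its class, size and quanta. Its current weight is $g_k$ while its piece of rank $k$ is in the queue. Let $\gamma_k=\sum_i\lambda_i\E_ig_k$, where $\E_i$ refers to a class-$i$ job, and assume that $\gamma=\sum_k\gamma_k$ is finite. Define
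$$
Y_n=\sum_{j<n}\ \sum_{\text{jobs arriving in round }j}g_{n-j}.
$$

\begin{lemma}
\label{lem:inf}
The total current weight of the jobs present at $t_n$ is at most $Y_n$, and
$$
\|Y\|\le\gamma\|\ell\|+c\,(\gamma\|\ell\|)^{1/2}+c\,(\gamma\|\ell\|)^{1/p}.
$$
\end{lemma}

\begin{proof}
A job that arrived in round $j$ and is present at $t_n$ has completed a piece in each of the rounds $j+1,\ldots,n-1$. Its rank is at least $n-j$, which gives the first claim.

For the second, use the filtration in which the size and all the quanta of a job are revealed at its arrival. The $t_j$ are stopping times. For fixed $n$, $Y_n$ is therefore the integral of a predictable function against the marked Poisson process of arrivals, with compensator
$$
B_n=\sum_{j<n}\gamma_{n-j}\ell_j.
$$
Minkowski's inequality gives $\|B\|\le\gamma\|\ell\|$. Since the weights are in $[0,1]$, \eqref{eq:BR} gives $\E|Y_n-B_n|^p\le c(\E B_n^{p/2}+\E B_n)$. We average over $n$ and apply Jensen's inequality.
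\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:bound}]
We first bound the length of the rounds. Take $p\ge2$ so large that $2^{N/p}\rho<1$. Apply Lemma \ref{lem:inf} with $g_k=u_k$ for the classes in a set $A$, and $g_k=0$ for the others. By \eqref{eq:profile}, $\gamma\le\rho\mu(A)$. Bounding the $p$-th power of a maximum by the sum of the $p$-th powers, we obtain
\begin{equation}
\label{eq:G}
\|G\|\le2^{N/p}\rho\,\|L\|+c\,\|L\|^{1/2}.
\end{equation}

Next, apply \eqref{eq:relax} from each of the times $t_0,\ldots,t_{H-1}$ and add the results. Each $e_n$ with $T<n<H$ is counted $T$ times. The terms with $n\le T$ are bounded using \eqref{eq:growth} and $L_0=1$. Hence
\begin{equation}
\label{eq:e}
\|e\|\le c\,\frac{\log T}{T^{1/p}}\,\|L\|+K_T.
\end{equation}
Choose $T$ so that the coefficients of $\|L\|$ in \eqref{eq:G} and \eqref{eq:e} have a sum less than $1$. Since $L=G+e$ and $\|L\|$ is finite, we deduce that
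\begin{equation}
\label{eq:L}
\|\ell\|\le\|L\|\le K.
\end{equation}
By Jensen's inequality, this bound extends to every $p\ge2$.

Now consider a set of jobs specified by their classes and sizes, and let $J(t)$ be the number of them present at time $t$. Give these jobs the weights $g_k=\mathbf 1\{y_k>0\}$, and give the others zero weights. During round $n$ we have $J(t)\le Y_n+Y_{n+1}$. Since $t_{H-1}\ge H-1$, H\"older's inequality with $p=q+1$ gives
\begin{equation}
\label{eq:time}
\frac1H\int_0^{H-1}\E J(t)^q\,dt\le\|\ell\|\,(2\|Y\|)^q.
\end{equation}
By elementary renewal theory, a job of size $y$ has at most $c(1+y)$ pieces on average. For the set of all class-$i$ jobs, we thus have $\gamma\le c\,a_i(1+1/\sigma_i)$. By Lemma \ref{lem:inf} and \eqref{eq:L}, the right-hand side of \eqref{eq:time} is then at most $K(1+1/\sigma_i)^q$.

To prove stability, fix the distributions $F_i$ and consider the set of jobs of size larger than $b$. For this set, $\gamma\to0$ as $b\to\infty$, so the right-hand side of \eqref{eq:time} tends to $0$ uniformly in $H$. Together with the previous bound, this shows that for some $b$ and all large $H$, the queue spends an expected fraction at least $1/2$ of $[0,H]$ with at most $b$ jobs, all of size at most $b$. From such a state it is empty after a time $b^2/\min_sC_s$, unless a job arrives meanwhile. The expected fraction of time during which the queue is empty is therefore bounded away from $0$. By the renewal theorem, the mean busy period is finite. Finally, \eqref{eq:bound} follows from \eqref{eq:time} by Fatou's lemma.
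\end{proof}

\section{Approximate insensitivity}
\label{sec:ins}

In this section the quanta are exponential.

\paragraph{Balanced fairness}

For a finite set $X$ of jobs, let $\mu(X)$ be the capacity available to their classes. Define $\Psi(\emptyset)=1$ and
\begin{equation}
\label{eq:Psi}
\Psi(X)=\frac1{\mu(X)}\sum_{j\in X}\Psi(X\setminus j),\qquad r_j(X)=\frac{\Psi(X\setminus j)}{\Psi(X)}.
\end{equation}
Balanced fairness serves job $j$ at rate $r_j(X)>0$, and these rates add up to $\mu(X)$. The usual balance function is $\Phi(x)=\Psi(X)/\prod_ix_i!$. Balanced fairness \emph{at speed $\alpha$} multiplies all the rates by $\alpha$. For $\alpha>\rho$ and any job size distributions with finite means, it is stable with stationary distribution
$$
\bar\pi_\alpha(x)=\bar\pi_\alpha(0)\,\Phi(x)\prod_i(a_i/\alpha)^{x_i};
$$
see \cite{BP03,Z07}, and \cite[Theorem 1]{BC17} for the summability. In particular, $\bar\pi_\alpha$ has finite moments of all orders and is continuous in $\alpha>\rho$. We write $\bar\pi=\bar\pi_1$.

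\begin{theo}
\label{theo:ins}
Fix a cluster and traffic intensities with $\rho<1$, and let the quanta be exponential. For all $q\ge0$ and $\varepsilon>0$, there is $m_0$ such that
$$
\sum_x(1+|x|)^q\,|\pi(x)-\bar\pi(x)|\le\varepsilon
$$
for every $\theta$ and all job size distributions with finite means such that $m=\min_i\sigma_i/\theta\ge m_0$.
\end{theo}

Taking $q=1$ and using Little's law gives the corresponding statement for delays.

\begin{coro}
Under the same assumptions, the ratio of the mean delay of each class to its mean delay under balanced fairness tends to $1$ as $m\to\infty$, uniformly over the job size distributions.
\end{coro}

The proof uses two lemmas. The first rests on the monotonicity of the per-job rates, a property of balanced fairness due to Shah and de Veciana \cite{SV16}, for which we include a short proof. We write $\cS_j$ for the set of servers of job $j$.

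\begin{lemma}
\label{lem:mono}
Let $X$, $X'$ and $B$ be finite sets of jobs with $X\setminus X'\subset B\subset X$. Then
$$
\sum_{j\in B\cap X'}r_j(X')\le\sum_{j\in B}r_j(X).
$$
\end{lemma}

\begin{proof}
We first show that adding a job never increases the rate of another. Let $P_1,\ldots,P_S$ be independent exponential variables with rates $C_1,\ldots,C_S$, and let $U_j=\min_{s\in\cS_j}P_s$. By lack of memory,
$$
\E\prod_{j\in X}(U_j-z)^+=e^{-\mu(X)z}\,\E\prod_{j\in X}U_j,\qquad z\ge0.
$$
Differentiating at $z=0$ gives the recursion \eqref{eq:Psi}, so $\Psi(X)=\E\prod_{j\in X}U_j$.

Each $U_j$ is an increasing, log-supermodular function of $P$. The distribution of $P$ weighted by $\prod_{j\in X}U_j$ thus has a log-supermodular density. Under such a density, increasing functions are positively correlated, by the FKG inequality \cite{KR80}. Applied to $U_j$ and $U_k$ for two jobs $j,k\notin X$, this gives
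$$
\Psi(X\cup\{j,k\})\,\Psi(X)\ge\Psi(X\cup j)\,\Psi(X\cup k),
$$
that is, $r_j(X\cup\{j,k\})\le r_j(X\cup j)$.

Now $X\cap X'$ is the disjoint union of $B\cap X'$ and $X\setminus B$. Using the monotonicity twice,
\begin{align*}
\sum_{j\in B\cap X'}r_j(X')
&\le\sum_{j\in B\cap X'}r_j(X\cap X')
=\mu(X\cap X')-\sum_{j\in X\setminus B}r_j(X\cap X')\\
&\le\mu(X)-\sum_{j\in X\setminus B}r_j(X)=\sum_{j\in B}r_j(X).\qedhere
\end{align*}
\end{proof}

\begin{lemma}
\label{lem:avg}
Run the algorithm with exponential quanta on a fixed finite set $X$ of jobs of infinite size, from any initial order. The work received by job $j$ during $[0,w]$, divided by $w$, converges in $L^1$ to $r_j(X)$ as $w\to\infty$.
\end{lemma}

\begin{proof}
The order of the jobs is a finite Markov chain. The partial balance equations of order-independent queues \cite{K11} show that it has an invariant distribution proportional to $\prod_k1/\mu(\{j_1,\ldots,j_k\})$ on the orders $(j_1,j_2,\ldots)$. Under this distribution, the mean service rate of job $j$ is $r_j(X)$. This is \cite[Theorem 2]{BC17}, applied with one class per job. The chain may be reducible, so we must check that the long-run rates are the same in all its communicating classes.

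The invariant distribution is positive, so all states are recurrent and accessibility is symmetric. Interrupting the first job rotates the queue. If the first two jobs are $j,k$ and $\cS_k\not\subset\cS_j$, interrupting $k$ and then $j$ exchanges them, up to a rotation. By symmetry, any two adjacent jobs with different server sets can be exchanged. Hence any two communicating classes differ only by a relabeling of jobs with the same server set. Such jobs are interrupted in turn, so they have the same long-run rate. The ergodic theorem now gives the result.
\end{proof}

This lemma fails for constant quanta. With $C_1=1$, $C_2=1/2$ and two jobs with server sets $\{1\}$ and $\{1,2\}$, both jobs receive the long-run rate $3/4$, whereas balanced fairness gives them $3/5$ and $9/10$.

\paragraph{Comparison of two queues}

Lemma \ref{lem:avg} describes the algorithm between two arrivals or departures. The errors made at these events could accumulate over the life of a very large job. We absorb them in a small difference of speed, using the principle that monotone, conservative dynamics do not increase $L^1$ distances \cite{CT80}.

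\begin{proof}[Proof of Theorem \ref{theo:ins}]
Let $\theta=1$, $m\ge1$ and $0<\beta<1-\rho$. We feed two initially empty queues, called fast and slow, with the same jobs. Either the fast queue runs the algorithm and the slow queue applies balanced fairness at speed $1-\beta$, or the fast queue applies balanced fairness at speed $1+\beta$ and the slow queue runs the algorithm.

Let $X(t)$ and $X'(t)$ be the sets of jobs in the fast and slow queues. Let $D_j(t)$ be the remaining size of job $j$ in the fast queue minus its remaining size in the slow queue, and define
$$
\Delta(t)=\sum_jD_j(t)^+,\qquad B(t)=\{j:D_j(t)>0\}.
$$
We have $X\setminus X'\subset B\subset X$ at all times.

Fix $\eta>0$ and an integer $R$, and divide time into windows of length $w$. A window is \emph{quiet} if it contains no arrival and no departure from either queue, and the algorithm holds at most $R$ jobs at its start. Each job causes at most three such events, and $\sum_i\lambda_i\le C/m$. By Theorem \ref{theo:bound}, the expected long-run fraction of windows that are not quiet is at most
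$$
\zeta=\frac KR+\frac{3Cw}m.
$$
In any window, $\Delta$ increases by at most $Cw$.

Consider a quiet window $(t,t+w]$. Let ${\cal E}$ be the sum, over the jobs held by the algorithm, of the absolute differences between the work they receive in the window and the work they would receive under balanced fairness. Until the first arrival or departure, the algorithm evolves as in Lemma \ref{lem:avg}. There are finitely many sequences of at most $R$ classes. We can therefore choose $w$, depending only on the cluster, $R$ and $\eta$, so that $\E[{\cal E};\text{ the window is quiet}]\le\eta w$.

Let $B=B(t+w)$. By convexity of the positive part and Lemma \ref{lem:mono}, in a quiet window,
$$
\Delta(t+w)-\Delta(t)\le\sum_{j\in B}\big(D_j(t+w)-D_j(t)\big)\le-\beta w\sum_{j\in B}r_j(X)+{\cal E}.
$$
Let $\kappa_b>0$ be the smallest rate $r_j(X)$ over the sets of at most $b$ jobs. If $X\not\subset X'$ and $|X|\le b$, the last sum is at least $\kappa_b$. We add these inequalities over the windows and use $\Delta\ge0$ and $\Delta(0)=0$. Since the fast queue holds at most $K$ jobs on average in steady state, we obtain
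$$
\limsup_{H\to\infty}\frac1H\sum_{n<H}\P\big(X(nw)\not\subset X'(nw)\big)\le\frac Kb+\zeta+\frac{\eta+C\zeta}{\beta\kappa_b}.
$$
The right-hand side involves the job size distributions only through $m$. It can be made arbitrarily small by choosing first $b$, then $\eta$ and $R$, then $w$, and finally taking $m$ large.

Let ${\cal U}\subset\N^N$ be an increasing set. The two comparisons give
$$
\bar\pi_{1+\beta}({\cal U})-o(1)\le\pi({\cal U})\le\bar\pi_{1-\beta}({\cal U})+o(1)
$$
as $m\to\infty$, uniformly over the job size distributions. Now let $\beta\to0$. A singleton is the difference of two nested increasing sets, so $\pi(x)\to\bar\pi(x)$ for each $x$, with the same uniformity. The bound \eqref{eq:bound}, with exponent $q+1$, controls the contribution of large $|x|$ and completes the proof.
\end{proof}

\section{Conclusion}
\label{sec:ccl}

Under Poisson arrivals, the algorithm of Bonald and Comte has the two properties for which it was designed. It is stable whenever the load is below one, and its sensitivity to the job size distributions is controlled by the mean number of interruptions per job. On a given cluster with given traffic intensities, any positive number bounds the mean delay uniformly over the distributions with given means. With exponential timers, a large number brings it uniformly close to that of balanced fairness.

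The constant $K_T$ in Proposition \ref{prop:relax} comes from a compactness argument. We therefore have no numerical value for $m_0$, and no control of the constants as the load tends to one or the cluster grows. In particular, the accuracy observed in \cite{BC17} with a single interruption per job under random assignment remains to be explained. A quantitative form of the entropy estimate would be a first step. It would also help to weigh the benefit of interruptions against their cost.

\appendix
\setcounter{equation}{0}
\renewcommand\theequation{A.\arabic{equation}}
\section*{Appendix}

We prove Proposition \ref{prop:relax}. Write $L=L_0$, and define
$$
v_i=\min_{s\in\cS_i}V_s,\qquad\psi_i(t)=t+v_i(t).
$$
The function $\psi_i$ is non-decreasing. Two facts follow from \eqref{eq:fill}.
\begin{itemize}
\item[(a)] The pieces of class $i$ are served one at a time, in their order of entry. Those completed by time $\psi_i(t)$ are exactly those that entered by time $t$.
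\item[(b)] If a class-$i$ piece puts work on server $s$, then $V_s=v_i$ just after its entry.
\end{itemize}

\paragraph{Growth over one round}

Let $I(t)$ be the total mass of the pieces that enter during $(0,t]$, and let $\Lambda(t)$ be the part due to pieces of rank $1$. The process $\Lambda$ is compound Poisson, with jumps at most $1$ and mean at most $Ct$. Its $L^p$ norm at time $t$ is thus at most $c(1+t)$. Since the masses of a job decrease, the total mass present satisfies
\begin{equation}
\label{eq:M}
M(t)\le CL+\Lambda(t).
\end{equation}

For each class, sum the differences between size and mass over the pieces that enter after time $0$. Indexed by the successive entries, this sum is a martingale. Let $Z(t)$ be the sum over the classes of its maximal absolute value up to time $t$. By \eqref{eq:BR} and \eqref{eq:mom},
\begin{equation}
\label{eq:Z}
\E Z(t)^p\le c\big(\E I(t)^{p/2}+\E I(t)\big).
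\end{equation}
By (a), the pieces of a class that are present at time $t$ are consecutive in their order of entry. Hence $W(t)\le CL+M(t)+2Z(t)$. The total size of the pieces that have entered is at most $W(t)+Ct$, so
$$
I(t)\le2CL+Ct+\Lambda(t)+3Z(t).
$$
This inequality and \eqref{eq:Z} remain valid if we stop at the entry at which $I$ first exceeds a given level, which makes all the moments finite. Combining them and letting the level tend to infinity, we get
\begin{equation}
\label{eq:apriori}
\E I(t)^p\le c(L+t)^p,\qquad\E Z(t)^p\le c(L+t)^{p/2}.
\end{equation}
Since $t_1\le L$ and $L_1\le1+cW(t_1)+cM(t_1)$, this proves \eqref{eq:growth}.

\paragraph{Fluid limits}

Fix $T$. Iterating \eqref{eq:growth} proves \eqref{eq:relax} for $L$ in any bounded range. Used with exponent $2p$, it also shows that the variables $\sum_{n=2}^{T+1}(e_n/L)^p$ are uniformly integrable over all initial states and job size distributions. It is therefore enough to show that every sequence of initial states and distributions with $L\to\infty$ has a subsequence along which, almost surely,
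\begin{equation}
\label{eq:goal}
\limsup\sum_{n=2}^{T+1}(e_n/L)^2\le c(\log T)^2.
\end{equation}
The traffic intensities are the same along the sequence, and all the queues are defined on one probability space.

Call a job \emph{new} if it arrives after $t_1$. From now on, we divide time, work and mass by $L$, and move the origin of time to $t_1$, when all the initial pieces are complete. Let $\Lambda_{ik}(t)$ be the sum of $u_k$ over the new class-$i$ jobs that have arrived by time $t$.

Pass to a subsequence along which each $a_{ik}$ converges, and keep the same notation for the limit. These limits are non-increasing in $k$ and satisfy $\sum_ka_{ik}\le a_i$. The inequality may be strict. The variance of $\Lambda_{ik}(t)$ is at most $a_it/L$. By Doob's inequality and \eqref{eq:apriori}, along a further subsequence we have almost surely
$$
Z\to0\qquad\text{and}\qquad\Lambda_{ik}(t)\to a_{ik}t\quad\text{for all }i,k,
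$$
uniformly on bounded intervals. In the same way, \eqref{eq:M} allows us to assume that the mass present at the new origin is at most $\Gamma+o(1)$, where $\Gamma=2C$. We fix a sample path with these properties.

On bounded time intervals, consecutive pieces of a class now have the same total size and total mass up to $o(1)$, and each single piece has size $o(1)$. By (a), the mass completed during $(t,t']$ is at most $C(t'-t)+o(1)$. An entering piece either has rank $1$ or succeeds a completed piece of at least the same mass. The mass that enters during $(t,t']$ is therefore at most $\Gamma(t'-t)+o(1)$.

Consider the following quantities, accumulated over $(0,t]$:
\begin{itemize}
\item $I_i(t)$, the mass of the entering class-$i$ pieces;
\item $I_{ik}(t)$, for $k\ge1$, the part of $I_i(t)$ due to the rank-$k$ pieces of new jobs;
\item $O_{is}(t)$, the work put by class $i$ on server $s\in\cS_i$.
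\end{itemize}
From any subsequence we can extract another along which these functions and the workloads $V_s$ converge to Lipschitz functions, uniformly on bounded intervals. We keep the same notation for the limits. They satisfy $\sum_sC_sV_s(0)\le\Gamma$, $I_i'\le\Gamma$ and $|V_s'|\le c$. By \eqref{eq:fill} and (b), almost everywhere,
\begin{equation}
\label{eq:F1}
I_i'=\sum_sO_{is}',\qquad
C_s(1+V_s')=\sum_iO_{is}'\ \text{ if }V_s>0,\qquad
O_{is}'=0\ \text{ if }V_s>v_i.
\end{equation}

Before the limit is taken, the rank-$k$ pieces of the new class-$i$ jobs enter in the order of arrival of these jobs. By (a), for each $t$ there is $z\le t$ such that $I_{ik}(t)=\Lambda_{ik}(z)$ and $I_{i,k+1}(\psi_i(t))=\Lambda_{i,k+1}(z)$. In the limit,
\begin{equation}
\label{eq:F2}
I_{i1}(t)=a_{i1}t,\qquad I_{ik}(t)\le a_{ik}t,\qquad a_{ik}\,I_{i,k+1}(\psi_i(t))=a_{i,k+1}\,I_{ik}(t).
\end{equation}

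The remainder $I_{i0}=I_i-\sum_{k\ge1}I_{ik}$ is non-decreasing. We claim that, for $t\le t'$,
\begin{equation}
\label{eq:F3}
I_{i0}(\psi_i(t'))-I_{i0}(\psi_i(t))\le I_{i0}(t')-I_{i0}(t),\qquad I_{i0}(\psi_i(0))\le\Gamma.
\end{equation}
Indeed, let $R_k=I_i-I_{i1}-\cdots-I_{ik}$. Before the limit, a piece counted by $R_{k+1}$ that enters during $(\psi_i(t),\psi_i(t')]$ succeeds a piece of at least the same mass, counted by $R_k$, that entered during $(t,t']$. Taking the fluid limit and then letting $k\to\infty$ gives the first inequality. For the second, a piece counted by $R_1$ that enters during $(0,\psi_i(0)]$ succeeds a piece present at time $0$.

\paragraph{Entropy estimate}

\begin{lemma}
\label{lem:entropy}
Every such limit satisfies, for all $t\ge0$,
$$
\max_sV_s(t)+\sum_s\int_0^t(V_s')^2\le c\log(2+t).
$$
\end{lemma}

\begin{proof}
Let $h(z)=z\log z-z+1\ge0$, with $0\log0=0$. Two Lipschitz functions have the same derivative almost everywhere on the set where they agree. Thus, almost everywhere, $O_{is}'>0$ implies $\psi_i'=1+V_s'$, and $V_s=0$ implies $V_s'=0$. It follows from \eqref{eq:F1} that $I_i'\le\Gamma\psi_i'$ and
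\begin{equation}
\label{eq:servers}
\sum_iI_i'\log\psi_i'=\sum_sC_s(1+V_s')\log(1+V_s')=\sum_sC_s\big(V_s'+h(1+V_s')\big).
\end{equation}

We bound the integral of the left-hand side class by class. Fix $i$ and $t$, and write $\psi=\psi_i$, $v=v_i$ and $f_k=I_{ik}'$ for $k\ge0$. Then $I_i'=\sum_{k\ge0}f_k$ almost everywhere. The function $I_i'|\log\psi'|$ is bounded, so we can integrate term by term.

Since $f_k\le\Gamma\psi'$, the image under $\psi$ of the measure with density $f_k$ on $[0,t]$ has a density $\hat f_k\le\Gamma$ on $[\psi(0),\psi(t)]$. It satisfies $(\hat f_k\circ\psi)\,\psi'=f_k$ almost everywhere. By a change of variables, for any $b>0$,
\begin{equation}
\label{eq:change}
\int_0^tf_k\log\psi'=\int_0^tf_k\log\frac{f_k}b-\int_{\psi(0)}^{\psi(t)}\hat f_k\log\frac{\hat f_k}b.
\end{equation}

\emph{New jobs.} Let $k\ge1$. If $a_{ik}=0$, then $f_k=0$. Otherwise, define
$$
J_k=\int_0^th(f_k/a_{ik}),\qquad\hat J_k=\int_{\psi(0)}^{\psi(t)}h(\hat f_k/a_{ik}).
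$$
Since $f_k$ and $\hat f_k$ have the same integral, \eqref{eq:change} with $b=a_{ik}$ reads
$$
\int_0^tf_k\log\psi'=a_{ik}\big(J_k-v(0)\big)-a_{ik}\hat J_k+a_{ik}v(t).
$$
By \eqref{eq:F2}, $J_1=0$. Moreover, if $a_{i,k+1}>0$, the function $f_{k+1}/a_{i,k+1}$ vanishes on $[0,\psi(0)]$ and equals $\hat f_k/a_{ik}$ on $[\psi(0),\psi(t)]$. Using $h(0)=1$ and $\psi(t)\ge t$, we get $J_{k+1}\le v(0)+\hat J_k$. As $a_{i,k+1}\le a_{ik}$,
$$
a_{i,k+1}\big(J_{k+1}-v(0)\big)\le a_{ik}\hat J_k.
$$
The sum over $k$ therefore telescopes to
\begin{equation}
\label{eq:new}
\sum_{k\ge1}\int_0^tf_k\log\psi'\le a_iv(t).
\end{equation}

\emph{The remainder.} The function $\chi(z)=z\log(\Gamma/z)$ is non-negative and concave on $[0,\Gamma]$, with $\chi(0)=0$. It is thus subadditive. By \eqref{eq:F3}, the function $d=\hat f_0-f_0\mathbf 1_{[0,t]}$ is non-negative on $[\psi(0),\psi(t)]$, and its integral over this interval is $I_{i0}(\min(t,\psi(0)))\le\Gamma$. Equation \eqref{eq:change} with $b=\Gamma$ gives
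$$
\int_0^tf_0\log\psi'=\int_{\psi(0)}^{\psi(t)}\chi(\hat f_0)-\int_0^t\chi(f_0)\le\int_{\psi(0)}^{\psi(t)}\chi(d).
$$
For any $y\ge1$, we have $\chi(z)\le z\log y+\Gamma/y$. Taking $y=1+\psi(t)\le c(1+t)$ yields
\begin{equation}
\label{eq:old}
\int_0^tf_0\log\psi'\le c\log(2+t).
\end{equation}

\emph{Sum over the classes.} For each $z\ge0$, all the servers of the classes with $v_i>z$ satisfy $V_s>z$. Hence $\sum_{i:v_i>z}a_i\le\rho\sum_{s:V_s>z}C_s$, and integration over $z$ gives $\sum_ia_iv_i\le\rho\sum_sC_sV_s$. We now integrate \eqref{eq:servers} and use \eqref{eq:new} and \eqref{eq:old}:
$$
(1-\rho)\sum_sC_sV_s(t)+\sum_sC_s\int_0^th(1+V_s')\le c\log(2+t).
$$
Since $V_s'$ is bounded, $(V_s')^2\le c\,h(1+V_s')$, and the lemma follows.
\end{proof}

\paragraph{Excess length of the rounds}

The rescaled times $t_n$ converge to the sequence given by $t_1=0$ and $t_{n+1}=t_n+\max_sV_s(t_n)$. Lemma \ref{lem:entropy} gives $t_{T+1}\le cT\log(2+t_{T+1})$, and hence $\log(2+t_{T+1})\le c\log T$. For $n\ge2$, let
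$$
\omega_n=\sum_s\int_{t_{n-1}}^{t_n}|V_s'|.
$$
By the Cauchy--Schwarz inequality and Lemma \ref{lem:entropy},
\begin{equation}
\label{eq:omega}
\sum_{n=2}^{T+1}\omega_n^2\le S\max_{2\le n\le T+1}(t_n-t_{n-1})\sum_s\int_0^{t_{T+1}}(V_s')^2\le c(\log T)^2.
\end{equation}

Return to the rescaled queues before the limit, and fix $2\le n\le T+1$. Every piece present at $t_n$ entered after $t_{n-1}$. If such a piece has class $i$ and put work on server $s$, then (b) and the uniform convergence of the workloads give
$$
V_s(t_n)\le V_{s'}(t_n)+\omega\qquad\text{for all }s'\in\cS_i,
$$
with a common bound $\omega=\omega_n+o(1)$.

Sort the servers by decreasing $V_s(t_n)$. Let ${\cal P}$ be the set of servers above the first gap larger than $\omega$, or the set of all servers if there is no such gap. The workloads in ${\cal P}$ are at least $\max_sV_s(t_n)-S\omega$. By the previous inequality, all the work on these servers comes from the set $A$ of classes such that $\cS_i\subset{\cal P}$. Therefore
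$$
\Big(\max_sV_s(t_n)-S\omega\Big)\sum_{s\in{\cal P}}C_s\le M_A(t_n)+o(1)\le G_n\sum_{s\in{\cal P}}C_s+o(1).
$$
The rescaled excess $e_n$ is thus at most $S\omega_n+o(1)$. Together with \eqref{eq:omega}, this proves \eqref{eq:goal}, and the proposition follows. \hfill$\Box$

\end{document}
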